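# Bootstrap Ensembles for Minimax Optimal Variance Dependent Regret under Linear Bellman Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles attain optimal variance dependent regret in bandits and in tabular Reinforcement Learning (RL). We show that they also do so with linear function approximation, assuming only Bellman completeness and the usual norm bounds. Our algorithm runs in polynomial time. Its regret over $T$ episodes is $\tilde O(d\sqrt{H^3T})$ plus a term that is polylogarithmic in $T$, where $d$ is the dimension and $H$ is the horizon. This matches the minimax lower bound, so computational efficiency has no leading-order statistical cost in this setting, up to logarithms. Without tuning, the bound adapts to the variance of the problem and to the number of actions. In particular, it becomes $\tilde O(\sqrt{dH^3T\log A})$ for linear MDPs with $A$ actions.

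## 1 Introduction

An RL agent must explore its environment without giving up too much reward. A common practical approach is to train several value estimates and follow an optimistic one. Cassel, Levy, and Mansour (2025) proved that such an ensemble attains variance dependent regret in multi-armed bandits, and suggested extending it to Markov Decision Processes (MDPs). Cassel and Rosenberg (2026) did so for tabular MDPs and left function approximation open.

The basic condition for regression-based RL with linear features is *linear Bellman completeness*: the Bellman backup of a linear action-value function is linear. Under this condition, the ELEANOR algorithm (Zanette et al. 2020) has regret $\tilde O(dH^2\sqrt T)$, but it solves an intractable optimization problem. The lower bound is $\Omega(d\sqrt{H^3T})$ (Zhou, Gu, and Szepesvári 2021). Efficient algorithms attain it in the special case of linear MDPs (He et al. 2023; Agarwal, Jin, and Zhang 2023). They rely on bonuses, clipped values, and regression of conditional variances. Completeness supports none of these, because their backups need not be linear.

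**Our Contributions.** We give a polynomial-time ensemble algorithm whose regret under linear Bellman completeness is
$$\tilde O\Big(\sqrt{d\,d_\star H\,\mathcal V\,T}\Big)+\mathrm{poly}(d,H,B,\log T).$$
Here $B$ is a norm bound, $\mathcal V\le 6H^2$ is the total variance of the problem, and $d_\star\le d$ is small when there are few actions. The algorithm knows neither $\mathcal V$ nor $d_\star$, and it accesses actions only through linear maximization.

The worst case of this bound is minimax optimal and improves on ELEANOR by $\sqrt H$. The same bound recovers the optimal tabular rate. For linear MDPs with polynomially many actions, it improves on the results above by $\sqrt d$.

The proof separates planning from estimation. We rewrite the reward as an advantage over a reference policy. Its absolute value is then small along *every* nearly optimal policy. As a result, planning to accuracy $\varepsilon$ takes $\mathrm{poly}/\varepsilon$ episodes rather than $\mathrm{poly}/\varepsilon^2$, and affects only the additive term. What remains is one estimation problem per accuracy level, and a bootstrap ensemble finds an optimal design for it.

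**Related work.** Efficient learning under completeness was first obtained for a constant number of actions (Golowich and Moitra 2024) and for deterministic transitions (Wu et al. 2024; Mhammedi, Rakhlin, and Okolo 2026). Fan (2026) recently handled stochastic transitions and arbitrary finite action sets, finding an $\varepsilon$-optimal policy in $\mathrm{poly}(d,H,B)/\varepsilon^2$ episodes up to logarithms. By explore-then-commit, this gives regret of order $T^{2/3}$. We need a planner with stronger properties, and we construct it in Appendix A. For linear bandits, ensemble sampling is known to attain regret $\tilde O(d^{3/2}\sqrt T)$ (Janz, Akhavan, and Szepesvári 2026).

Our planner builds on policy search by dynamic programming (Bagnell et al. 2003) and randomized value functions (Osband, Van Roy, and Wen 2016). From Golowich and Moitra (2024) we take perturbed linear policies and the use of differences of support functions. Our regression weights are sequential $\ell_1$ Lewis weights (Cohen and Peng 2015), and Zhao et al. (2023) use similar weights to adapt to variances. Designs based on Gaussian width appear in Wagenmaker, Katz-Samuels, and Jamieson (2021). Variance reduction by a reference value appears in Zhang, Zhou, and Ji (2020).

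## 2 Preliminaries

**Problem setup.** An episode starts at a state $x_1$ drawn from a fixed distribution. At step $h\in[H]$, the agent chooses $a_h$ and observes $r_h\in[0,1]$ and $x_{h+1}$, whose law depends only on $(h,x_h,a_h)$. Policies may be randomized and history dependent, so mixtures of policies are policies. The policy $\rho\circ_h\pi$ follows $\rho$ for $h$ steps and then follows the Markov policy $\pi$.

Let $V(\pi)$ be the expected total reward, $V^\star$ its optimum, and $V_h^\star,Q_h^\star$ the optimal value functions. If $\pi_t$ is the policy of episode $t$, then
$$\mathrm{gap}(\pi)=V^\star-V(\pi),\qquad \mathrm{regret}_T=\sum_{t=1}^T\mathrm{gap}(\pi_t).$$

The features $\phi_h(x,a)\in\mathbb R^d$ have norm at most $1$. We write $\phi_h=\phi_h(x_h,a_h)$ and $\mu_h^\pi=\mathbb E^\pi\phi_h$. An oracle $\mathrm{greedy}_h(x,\theta)$ returns an action attaining $s_h(x,\theta)=\max_a\langle\phi_h(x,a),\theta\rangle$, together with its features. All functions are assumed measurable. Let $P_h\psi(x,a)=\mathbb E[\psi(x_{h+1})\mid x_h=x,a_h=a]$, and call a bounded $\psi$ *Bellman-linear* if $P_h\psi$ is linear in $\phi_h$.

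**Assumption 1.** For a known $B\ge1$ and all $h$:

1. The mean reward is linear in $\phi_h$, with a coefficient of norm at most $B$.
2. The function $s_{h+1}(\cdot,\theta)$ is Bellman-linear for every $\theta$.
3. If $\psi$ is Bellman-linear, then $P_h\psi$ has a coefficient of norm at most $B\|\psi\|_\infty$.

This covers the setting of Golowich and Moitra (2024) and the linear MDPs of Jin et al. (2020).

A policy is *smooth* if it plays $\mathrm{greedy}_h(x,\theta_h+\xi_h)$, where $\xi_h$ is fresh bounded noise with a density. Bellman-linear functions form a vector space that is closed under bounded pointwise limits. This space therefore contains $\mathbb E_\xi s_h(\cdot,\theta+\xi)$ and its derivative in any direction $v$, which is $\mathbb E_\xi\langle\phi_h(\cdot,\mathrm{greedy}_h(\cdot,\theta+\xi)),v\rangle$. Hence smooth policies have linear $Q$-functions for all linear rewards.

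**Problem parameters.** Let $y_h^\star=r_h+V^\star_{h+1}(x_{h+1})-Q^\star_h(x_h,a_h)$, and define
$$\mathcal V(\pi)=\mathbb E^\pi\sum_h (y^\star_h)^2,\qquad \mathcal V=\sup_\pi\mathcal V(\pi),\qquad d_\star=\min\{d,\log C_{\rm cov}\}.$$
The coverability $C_{\rm cov}\le\infty$ (Xie et al. 2023) is the infimum of those $C$ such that, at each step, the laws of $(x_h,a_h)$ under all policies are at most $C$ times one probability measure.

**Conventions.** Let $\iota=\lceil c\log(2dHBT/\delta)\rceil$ for a large absolute constant $c$, and let $D=d\iota$. The notation $O(\cdot)$ hides absolute constants, and $\lesssim$ hides polynomials in $d,H,B,\iota$.

The algorithm uses a sufficiently large polynomial $L$ in these four parameters, and $U=L^2$. Factors hidden by $\lesssim$ never depend on $L$ or $U$, whereas "poly" may depend on them.

"With high probability" means with failure probability $e^{-\Omega(\iota)}$ given the past. We use poly many such statements. We work on the event that all of them hold, which has probability at least $1-\delta$.

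**Deviation bounds.** The first bound is Bernstein's inequality for vectors (Pinelis 1994).

**Lemma 1.** *For independent random vectors with $\|X_i\|\le W$, with high probability*
$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|=O\Big(\sqrt{\iota\textstyle\sum_i\mathbb E\|X_i\|^2}+\iota W\Big).$$

At accuracy $\varepsilon$, the symbol $\hat{\mathbb E}$ denotes an average over $n=\lceil U^{c'}/\varepsilon\rceil$ fresh episodes, where $c'$ is a large absolute constant. By Lemma 1 and the AM–GM inequality, $\|X\|\le W$ implies
$$\|\hat{\mathbb E}X-\mathbb EX\|\le\kappa\,(\mathbb E\|X\|+\varepsilon W).\tag{1}$$
Here and below, $\kappa$ denotes a quantity that the choice of $c'$ makes smaller than any required power of $1/U$. In particular, $\kappa$ absorbs polynomial factors.

**Lemma 2.** *Let $|\cdot|$ be a seminorm on $\mathbb R^{dH}$. Each of the following holds with high probability.*

*(a) If $X_j$ are independent and centered, $\|X_j\|\le W$, and $\sum_jX_j$ has covariance $\Xi$, then $|\sum_jX_j|=O(\sqrt\iota)\,\mathbb E|\mathcal N(0,\Xi+\iota W^2I)|$.*

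*(b) If $v^1,\dots,v^\iota$ are i.i.d. centered Gaussians, then $\mathbb E|v^1|=O(\max_j|v^j|)$.*

*Proof.* The $q$-th moment norm of a Gaussian seminorm is $O(\sqrt q)$ times its median (Ledoux and Talagrand 1991). This gives (b), since all the samples fall below the median with probability at most $2^{-\iota}$.

For (a), symmetrization and contraction bound the $\iota$-th moment norm of $|\sum X_j|$ by a constant times that of $|\sum\gamma_jX_j|$, where the $\gamma_j$ are standard Gaussians. Let $\Xi'=\Xi+\iota W^2I$. Given the $X_j$, the latter sum is Gaussian with covariance $\sum X_jX_j^\top\preceq\Theta\,\Xi'$ for a random scalar $\Theta$. The matrix Chernoff bound (Tropp 2012) gives $\Pr(\Theta>t)\le dH(e/t)^{t\iota}$ for $t\ge e$. So the moment norm is $O(\sqrt\iota)\,\mathbb E|\mathcal N(0,\Xi')|$, and Markov's inequality concludes the proof. ∎

## 3 Algorithm and Main Results

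The algorithm works in phases, halving an accuracy $\varepsilon$ in each. A phase begins with a known surrogate for the reward and plays only $O(\varepsilon)$-optimal policies. It builds a short list of policies from which to collect data.

To test the list, it draws a small bootstrap ensemble that imitates the estimation error. If some member significantly misjudges a policy, that policy joins the list. Otherwise, the algorithm collects independent batches from the list and computes the next surrogate.

We describe the estimator in Section 3.1, the planner in Section 3.2, and the full algorithm in Section 3.3.

### 3.1 A Variance Adaptive Estimator

Conditional variances need not be learnable under Assumption 1, so we weight samples by their features alone. Given a positive definite $M$ and a sample of features, define the update
$$\ell=\hat{\mathbb E}\|\phi\|_{M^{-1}},\qquad u(\phi)=\frac{\phi}{\max\{1,\ell\}\,\|\phi\|_{M^{-1}}},\qquad M\leftarrow M+\hat{\mathbb E}[u\phi^\top],\tag{2}$$
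with $u(0)=0$. The bound $\|u\|_{M^{-1}}\le1$ holds at the time of the update and ever after.

**Lemma 3.** *Start from $M=\lambda^2I$, where $1/\mathrm{poly}(U,T)\le\lambda\le1$, and make at most $\mathrm{poly}(U,T)$ updates. Then $\sum_i\min\{1,\ell_i\}\le D$.*

*Suppose also that $\lambda\ge\varepsilon/\mathrm{poly}$, that there are poly many updates, and that update $i$ uses $n$ samples from a law $\rho_i$. Then $\bar M=\sum_i\mathbb E^{\rho_i}[u_i\phi^\top]$ satisfies $-\kappa M\preceq M-\lambda^2I-\bar M\preceq\kappa M$, and for all $v$,*
$$\|v\|_M\le2\lambda\|v\|+2\sum_i\mathbb E^{\rho_i}|\langle\phi,v\rangle|.$$

*Proof.* An update multiplies $\det M$ by at least $1+\min\{1,\ell\}\ge2^{\min\{1,\ell\}}$. It increases $\|M\|^{1/2}$ by at most $1$, since $\|u\|\le\|M\|^{1/2}$. This gives the first claim.

For the second claim, apply (1) to $\|\phi\|_{M^{-1}}\le1/\lambda$ and to the matrix $M^{-1/2}\phi\phi^\top M^{-1/2}/\|\phi\|_{M^{-1}}$, whose Frobenius norm is $\|\phi\|_{M^{-1}}$. Then divide by $\max\{1,\ell\}$ and sum over the updates. The last claim follows because $|\langle u_i,v\rangle|\le\|v\|_M$ and $\lambda\|v\|\le\|v\|_M$. ∎

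Whenever we say *regress*, we use the following estimator.

**Lemma 4.** *Suppose that $\|\phi\|\le1$, $|y|\le W$, and $\mathbb E[y\mid\phi]=\langle\phi,\theta\rangle$ with $\|\theta\|\le W$. From $N\le\mathrm{poly}(U,T)$ i.i.d. samples, we can efficiently compute $\hat\theta$ with $\|\hat\theta\|\le W$ such that, with high probability,*
$$\mathbb E|\langle\phi,\hat\theta-\theta\rangle|\lesssim\sqrt{\mathbb E(y-\langle\phi,\theta\rangle)^2/N}+W/N.$$

*Proof.* Apply (2) to one sample at a time, starting from $M=I$. Let $\hat\theta$ be the $M$-norm projection of $M^{-1}\sum_iu_iy_i$ onto the ball of radius $W$. Apply Lemma 1 first conditionally on the features, and then to the sum of the conditional variances. This gives
$$\|\hat\theta-\theta\|_M\lesssim\sqrt{N\,\mathbb E(y-\langle\phi,\theta\rangle)^2}+W.$$
By Cauchy–Schwarz and Lemma 3, $\sum_i|\langle\phi_i,v\rangle|\le\sqrt D\|v\|_M$. Finally, Bernstein's inequality over a $1/N$-net of the sphere shows that $N\,\mathbb E|\langle\phi,v\rangle|\lesssim\sum_i|\langle\phi_i,v\rangle|+\|v\|$ for all $v$. ∎

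### 3.2 Planning with Virtual Rewards

A *virtual reward* $R$ assigns to $(x_h,a_h)$ a random number $R_h\in[-U,U]$ that the agent generates itself. Its mean must have the form $\langle\phi_h,\theta^R_h\rangle+\beta_h(x_h)$, where $\theta_h^R$ is known, $\|\theta^R_h\|\le U$, and $\beta_h$ is Bellman-linear. We write $V_R(\pi)=\mathbb E^\pi\sum_hR_h$.

The main example is the *advantage reward* over a smooth policy $\pi_0$:
$$\mathsf A_{\theta,h}=\langle\phi_h(x_h,a_h)-\phi_h(x_h,a_h'),\theta_h\rangle,\qquad a_h'\sim\pi_0(x_h).$$
The action $a_h'$ is drawn but not played. If $\theta$ is the coefficient of the $Q$-function of $\pi_0$ for some reward, then telescoping gives
$$V_{\mathsf A_\theta}(\pi)=(\text{value of }\pi)-(\text{value of }\pi_0)\quad\text{for that reward.}\tag{3}$$

Define $m(\pi)=1+\mathrm{gap}(\pi)/\varepsilon$. Each phase starts from the following invariant.

**Invariant (I).** We have a policy $\pi_0$ with gap at most $\varepsilon$, and a virtual reward $R$ with $|R_h|,\|\theta_h^R\|\lesssim L$. For some $z\in[0,\varepsilon]$ and all $\pi$,
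$$|V_R(\pi)-z+\mathrm{gap}(\pi)|\le\varepsilon m(\pi)/10,\qquad\mathbb E^\pi\sum_h|R_h|\lesssim\varepsilon m(\pi).$$

To sample a possibly bad policy $\rho$, we use a *$w$-weighted episode*. It plays $\rho$ with probability $w$. Otherwise it plays $\pi_0$ and records zeros.

The routine $\mathrm{Weigh}(\rho)$ starts from the largest power of two $w\le\min\{1,\varepsilon/H\}$. It doubles $w$ until $w=1$ or the $w$-weighted average satisfies $\hat{\mathbb E}\sum_hR_h\le-2\varepsilon$.

**Lemma 5.** *Under (I), Weigh returns $w\in[1/m(\rho),9/m(\rho)]$, and every mixture that it plays has gap at most $9\varepsilon$.*

*Proof.* By (1) and (I), the quantity $-\hat{\mathbb E}\sum_hR_h$ lies between $0.89\,w\,\mathrm{gap}(\rho)-1.2\varepsilon$ and $1.2\,w\,\mathrm{gap}(\rho)+0.2\varepsilon$. So stopping before $w=1$ implies $w\,\mathrm{gap}(\rho)\ge\varepsilon$, and continuing implies $w\,\mathrm{gap}(\rho)\le4\varepsilon$. ∎

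Call a policy $\rho$ *consistent* for a virtual reward $R'$ if
$$\varepsilon m(\rho)/2-2\varepsilon\le-V_{R'}(\rho)\le2\varepsilon m(\rho),\qquad\mathbb E^\rho\sum_h|R'_h|\le U\varepsilon m(\rho).\tag{4}$$
The following result is proved in Appendix A.

**Proposition 6.** *Assume (I). There is a polynomial-time routine $\mathrm{Solve}(R')$ that calls Weigh on poly many policies and plays $\mathrm{poly}/\varepsilon$ episodes, each with gap $O(\varepsilon)$. It returns a smooth policy $\hat\pi$, which it has weighed, and a policy $\nu$ with gap at most $9\varepsilon$.*

*(a) If every weighed policy is consistent, then $V_{R'}(\hat\pi)\ge\sup_\pi V_{R'}(\pi)-\varepsilon/100$.*

*(b) If every policy is consistent, then there is $K\lesssim1$ such that, for all $\pi,h,v$,*
$$m(\pi\circ_h\hat\pi)\le9m(\pi),\tag{5}$$
$$|\langle\mu_h^\pi,v\rangle|\le m(\pi)\big(K\,\mathbb E^\nu|\langle\phi_h,v\rangle|+\varepsilon\|v\|/U\big).\tag{6}$$

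### 3.3 The Bootstrap Ensemble Algorithm

A phase first sets $(\pi_0,\nu)=\mathrm{Solve}(R)$. The *closure* $\bar\rho$ of a policy $\rho$ plays $\rho\circ_h\pi_0$ for a random $h$. With probability $1/3$ each, $h$ is $0$, is $H$, or is uniform on $\{0,\dots,H\}$. As laws of trajectories, $\bar\rho\circ_h\pi_0\le3(H+1)\bar\rho$ for every $h$.

We use three subroutines. Below, $v=(v_1,\dots,v_H)$ is a linear reward.

- **$\mathrm{Critic}(\bar\rho,N)$.** For each $h$, regress $\sum_{g\ge h}r_g$ on $\phi_h$, using $N$ episodes of $\bar\rho\circ_h\pi_0$. The output $\theta$, with $\theta_{H+1}=0$, defines the residuals
$$y_h=r_h+\langle\phi_{h+1}(x_{h+1},a'_{h+1}),\theta_{h+1}\rangle-\langle\phi_h,\theta_h\rangle,\qquad a'_{h+1}\sim\pi_0(x_{h+1}).$$
- **$\mathrm{Convert}(v)$.** For each $h$, regress $\sum_{g\ge h}\langle\phi_g,v_g\rangle$ on $\phi_h$, using $n$ episodes of $\nu\circ_h\pi_0$.
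- **$\mathrm{Test}(v)$.** Let $\mathsf A=\mathsf A_{\mathrm{Convert}(v)}$, and run $\mathrm{Solve}(R+\mathsf A)$ and $\mathrm{Solve}(R-\mathsf A)$. Whenever a policy $\rho$ receives a weight $w$, compute the $w$-weighted average $\hat{\mathbb E}\sum_h\mathsf A_h$. If its absolute value is at least $\varepsilon/8$, stop and return the *witness* $w\rho+(1-w)\pi_0$.

**Algorithm 1: Bootstrap Ensemble** (halted after $T$ episodes)

1. **Initialize** $R=0$ and an arbitrary $\pi_0$. **For** $\varepsilon=10H,5H,\dots$, while $\varepsilon\ge1/T$, do lines 2–5. Afterwards, play $\pi_0$.
2. Set $(\pi_0,\nu)=\mathrm{Solve}(R)$ and $J=\lceil L^2/\varepsilon\rceil$.
3. Set $M_h=(\varepsilon/L)^2I$, $C_h=0$, $S=0$, and $\rho=\nu$. **For** $i=1,\dots,4HD$:
   - (a) Let $\rho_i=\bar\rho$ and run $\mathrm{Critic}(\rho_i,n)$. Using $n$ new episodes of $\rho_i$, apply (2) to each $M_h$, obtaining $\ell_{i,h}$ and $u_{i,h}$. Add $\hat{\mathbb E}[y_h^2u_{i,h}u_{i,h}^\top]$ to $C_h$, and add $\hat{\mathbb E}\sum_hy_h^2$ to $S$.
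   - (b) If $S>4HD\varepsilon^2J$, go to line 4.
   - (c) If every iteration so far had $\max_h\ell_{i,h}>1$, go to the next $i$.
   - (d) Draw $\iota$ ensemble members $v$, with independent $v_h\sim\mathcal N(0,\iota^2M_h^{-1}C_hM_h^{-1}/J)$, and Test each. If there is a witness, set $\rho$ to it. Otherwise go to line 5.
4. *Reject* $J$: double it and return to line 3.
5. *Accept* $J$. Let $\theta$ be the output of Critic on the uniform mixture of the $\rho_i$, with $N=J$. Collect $J$ batches, each containing one episode of every $\rho_i$, and set
$$\hat b_h=\frac1JM_h^{-1}\sum_{\text{batches}}\sum_iu_{i,h}(\phi_h)\,y_h,\qquad R\leftarrow\mathsf A_{\theta+\mathrm{Convert}(\hat b)}.$$

Our main result bounds the regret of this algorithm. The proof is in Section 5.

**Theorem 7.** *Under Assumption 1, Algorithm 1 uses $\mathrm{poly}(d,H,B,T,\log\frac1\delta)$ real arithmetic operations and oracle calls. With probability at least $1-\delta$,*
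$$\mathrm{regret}_T\le O\Big(\iota^2\sqrt{d\,(d_\star+\iota)\,H\,\mathcal V\,T}\Big)+\mathrm{poly}(d,H,B,\iota).$$

**The role of the ensemble.** Up to scaling, a member in line 3(d) is the weighted regression estimate obtained after multiplying each residual by an independent Gaussian. It therefore inherits the true noise profile, although no conditional variance is estimated. Its scale exceeds that of the estimation error by only a logarithmic factor, rather than the $\sqrt d$ common in randomized exploration.

## 4 Beyond the Worst Case

**Small variance.** We always have $\mathcal V\le6HV^\star\le6H^2$. To see this, let $G=\sum_h(V_h^\star(x_h)-Q^\star_h(x_h,a_h))$. The martingale sum $\sum_hy_h^\star$ equals $\sum_hr_h+G$ minus its conditional mean given $x_1$. Every tail of $G$ has conditional mean at most $H$, so $\mathbb EG^2\le2H\,\mathbb EG\le2HV^\star$. Also $\mathbb E(\sum_hr_h)^2\le HV^\star$.

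The leading term is thus at most $\tilde O(d\sqrt{H^3T})$, matching the lower bound of Zhou, Gu, and Szepesvári (2021). When $\mathcal V=0$, the regret is polylogarithmic in $T$.

**Few actions.** With $A$ actions, comparison with the uniform policy gives $C_{\rm cov}\le A^H$. The leading term is then at most $\tilde O(H\sqrt{d\,\mathcal VT\log A})$.

**Linear MDPs.** Here the transition laws at a step span a space of dimension at most $d$. Choose a basis among them whose determinant is at least half the supremum. By Cramer's rule, every transition law is at most twice the sum of this basis. Hence $C_{\rm cov}\le2dA$, and the leading term is $\tilde O(\sqrt{dH\mathcal VT\log A})$.

**Tabular MDPs.** These are linear MDPs in which $d$ is the number of state-action pairs, so the leading term is $\tilde O(\sqrt{dH\mathcal VT})$. The lower bound $\Omega(\sqrt{dH^3T})$ of Domingues et al. (2021) shows that this is optimal. It also shows that the previous bound is optimal for polynomially many actions.

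## 5 Proof of Theorem 7

Invariant (I) holds in the first phase with $z=0$. Fix a phase in which it holds. We show that it holds in the next phase, and we bound the length of the current one.

By (I), every policy is consistent for $R$. So (5) and (6) hold for the new $\pi_0$ and $\nu$. Combining Proposition 6(a) with (I) gives $\mathrm{gap}(\pi_0)\le\varepsilon/4$. By (5) and Lemma 5, every policy played in the phase has gap $O(\varepsilon)$.

For a linear reward $v$, define
$$v(\pi)=\sum_h\langle\mu_h^\pi-\mu_h^{\pi_0},v_h\rangle,\qquad|v|=\sup_\pi\frac{|v(\pi)|}{\varepsilon m(\pi)},\qquad\|v\|_M=\max_h\|v_h\|_{M_h}.$$
Once line 3(c) is passed, (1) gives $\mathbb E^{\bar\nu}\|\phi_h\|_{M_h^{-1}}\le2$. Together with (6) and $M_h\succeq(\varepsilon/L)^2I$, this implies
$$\mathbb E^{\nu\circ_g\pi_0}|\langle\phi_h,v_h\rangle|\lesssim\|v\|_M,\qquad|v|\lesssim\|v\|_M/\varepsilon,\qquad\|v_h\|\le L\|v\|_M/\varepsilon.\tag{7}$$

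### 5.1 The Subroutines

The first lemma explains why advantage rewards are cheap to plan with.

**Lemma 8.** *If $|V_{\mathsf A_\theta}(\pi)|\le\gamma m(\pi)$ for all $\pi$, then $\mathbb E^\pi|\mathsf A_{\theta,h}|\le18\gamma m(\pi)$ for all $\pi$ and $h$.*

*Proof.* Let $\pi^+$ and $\pi^-$ follow $\pi$ for $h-1$ steps and then draw $a\sim\pi$ and $a'\sim\pi_0$. The policy $\pi^+$ plays the action with the larger $\langle\phi_h,\theta_h\rangle$, and $\pi^-$ plays the other. Both then follow $\pi_0$. We have
$$V_{\mathsf A_\theta}(\pi^+)-V_{\mathsf A_\theta}(\pi^-)=\mathbb E^\pi|\mathsf A_{\theta,h}|.$$
The even mixture of $\pi^+$ and $\pi^-$ equals the even mixture of $\pi\circ_h\pi_0$ and $\pi\circ_{h-1}\pi_0$. So (5) gives $m(\pi^+)+m(\pi^-)\le18m(\pi)$. ∎

**Lemma 9.** *Suppose that $\|v\|_M\lesssim\varepsilon$, and let $\hat q=\mathrm{Convert}(v)$. Then $\|\hat q_h\|\lesssim L$, and for all $\pi$,*
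$$|V_{\mathsf A_{\hat q}}(\pi)-v(\pi)|\lesssim\varepsilon m(\pi)/L.$$
*Any witness $\rho$ of $\mathrm{Test}(v)$ has $|v(\rho)|\ge\varepsilon/10$. If there is no witness, then $|v|\le6$.*

*Proof.* Let $q$ be the coefficient of the $Q$-function of $\pi_0$ for the reward $v$. By (7), $\|q_h\|\lesssim L$, and the regression targets have size $\lesssim L$ and second moment $\lesssim L\varepsilon$. Lemma 4 gives $\|\hat q_h\|\lesssim L$ and $\mathbb E^\nu|\langle\phi_h,\hat q_h-q_h\rangle|\le\kappa\varepsilon$. By (3),
$$V_{\mathsf A_{\hat q}}(\pi)-v(\pi)=\sum_h\langle\mu_h^\pi-\mu_h^{\pi\circ_{h-1}\pi_0},\hat q_h-q_h\rangle.$$
The displayed claim now follows from (5), (6), and $U=L^2$.

Since $|v|\lesssim1$, Lemma 8 gives $\mathbb E^\pi\sum_h|\mathsf A_h|\lesssim\varepsilon m(\pi)$. By (1), Test therefore estimates $wV_{\mathsf A}(\rho)$ to within $\kappa\varepsilon$. This proves the claim about witnesses.

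If there is no witness, every weighed policy has $|V_{\mathsf A}(\rho)|\le\varepsilon m(\rho)/4$. By (I), it is consistent for $R\pm\mathsf A$. Proposition 6(a) and (4) then give $\sup_\pi V_{R\pm\mathsf A}(\pi)\le3\varepsilon$. Hence $|V_{\mathsf A}(\pi)|\le3\varepsilon-V_R(\pi)\le5\varepsilon m(\pi)$ for every $\pi$, so $|v|\le6$. ∎

The lemma applies to all ensemble members. Indeed, line 3(b) ensures that $\mathrm{tr}(M_h^{-1}C_h)\le S\lesssim\varepsilon^2J$, so $\|v\|_M\lesssim\varepsilon$ with high probability.

**Lemma 10.** *If $\mathrm{gap}(\rho)=O(\varepsilon)$ and $N\ge1/\varepsilon$, then the residuals of $\mathrm{Critic}(\bar\rho,N)$ satisfy $|y_h|\lesssim1$ and*
$$\mathbb E^{\bar\rho}|y_h-y_h^\star|+\mathbb E^{\bar\rho}(y_h-y^\star_h)^2\lesssim\varepsilon+\sqrt{\mathcal V(\bar\rho)/N}.$$

*Proof.* The regression function is $Q_h^{\pi_0}$, which has a coefficient of norm $\lesssim1$. The target minus $Q_h^\star$ equals
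$$\sum_{g\ge h}y_g^\star-\sum_{g>h}\big(V_g^\star(x_g)-Q_g^\star(x_g,a_g)\big).$$
The second sum lies in $[0,H^2]$ and has mean $O(\varepsilon)$. By the closure property, the regression noise thus has second moment $\lesssim\mathcal V(\bar\rho)+\varepsilon$.

Lemma 4 now bounds the mean absolute error of the critic at $(x_h,a_h)$. The closure property gives the same bound at $(x_{h+1},a'_{h+1})$.

The rest of $y_h-y_h^\star$ consists of $(Q_h^\star-Q_h^{\pi_0})(x_h,a_h)$ and $V^\star_{h+1}(x_{h+1})-Q^{\pi_0}_{h+1}(x_{h+1},a'_{h+1})$. Both are nonnegative, with mean at most $\mathrm{gap}(\bar\rho\circ_h\pi_0)=O(\varepsilon)$. The bound on the second moment follows from boundedness. ∎

We apply this lemma to line 3(a), where $\sqrt{\mathcal V(\rho_i)/n}\le\kappa\mathcal V(\rho_i)+\varepsilon$. Let $C_h^\star=\sum_i\mathbb E^{\rho_i}[(y_h^\star)^2u_{i,h}u_{i,h}^\top]$. Using (1), the inequality $(a+b)^2\le2a^2+2b^2$, and $u_{i,h}u_{i,h}^\top\preceq M_h$, we obtain for some $p\lesssim1$ that
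$$\mathcal V(\rho_i)\lesssim S+\varepsilon,\qquad S\le4HD(5\mathcal V+p\varepsilon),\qquad C_h^\star\preceq2C_h+p(\varepsilon+\kappa S)M_h.\tag{8}$$

### 5.2 The Accepted Design Is Accurate

Consider line 5. Let $b_h$ be the coefficient of $\mathbb E[y_h\mid x_h,a_h]$, with $\|b_h\|\lesssim1$. The $Q$-function of $\pi_0$ for the reward $b$ is $Q_h^{\pi_0}-\langle\phi_h,\theta_h\rangle$. So (3) gives
$$V(\pi)-V(\pi_0)=V_{\mathsf A_\theta}(\pi)+b(\pi).\tag{9}$$

Since $S\lesssim\varepsilon^2J$, Lemma 10 and (8) show that the first two absolute moments of $y_h-y_h^\star$ are $\lesssim\varepsilon$ under each $\rho_i$. It follows that $\mathbb E^{\rho_i}|\langle\phi_h,b_h\rangle|\lesssim\varepsilon$, and Lemma 3 gives $\|b\|_M\lesssim\varepsilon$.

Let $Z_h^\star=\sum u_{i,h}y_h^\star$, and let $Z_h'$ be the centered version of $\sum u_{i,h}(y_h-y_h^\star)$. Both sums run over all the batches. Then
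$$\hat b_h-b_h=M_h^{-1}(\bar M_h-M_h)b_h+M_h^{-1}Z'_h/J+M_h^{-1}Z_h^\star/J.$$

By Lemma 3, the first term has $M$-norm $\lesssim(\varepsilon/L)\|b_h\|+\kappa\|b\|_M\lesssim\varepsilon/L$. By Lemma 1, the second has $M$-norm $\lesssim\sqrt{\varepsilon/J}+1/J\lesssim\varepsilon/L$. By (7), both have seminorm $|\cdot|\lesssim1/L$.

The third term is a sum of $J$ independent centered vectors, each of $M$-norm $\lesssim1/J$. Its covariance is block diagonal, because the $y^\star_h$ are martingale differences, and its blocks are $M_h^{-1}C_h^\star M_h^{-1}/J$. Apply Lemma 2(a) in coordinates where $M_h=I$, and then use (7) and (8). The seminorm of the third term is at most
$$O(\iota^{-1/2})\,\mathbb E|v|+e,\qquad e\lesssim\frac1\varepsilon\Big(\sqrt{\frac{\varepsilon+\kappa S}J}+\frac1J\Big)\lesssim\frac1L,$$
where $v$ has the law of a member of the last ensemble.

No member of that ensemble had a witness. So Lemma 9 and Lemma 2(b) give $\mathbb E|v|=O(1)$. For large enough $c$ and $L$, we conclude that $|\hat b-b|\le1/40$.

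Lemma 1 and (8) also bound the $M$-norm of the third term by $\lesssim\varepsilon$. Hence $\|\hat b\|_M\lesssim\varepsilon$, and Lemma 9 applies to $\hat b$. With (9), the new reward $R$ satisfies
$$|V_R(\pi)-\mathrm{gap}(\pi_0)+\mathrm{gap}(\pi)|\le(\varepsilon+\mathrm{gap}(\pi))/20\quad\text{for all }\pi.$$
This is the first inequality of (I) at accuracy $\varepsilon/2$, with $z=\mathrm{gap}(\pi_0)$. Lemma 8 gives the second inequality, and Lemma 9 gives the norm bounds. None of these bounds depends on the factors hidden in the previous invariant, so they do not grow across phases.

### 5.3 The Accepted Design Is Small

We claim that every rejected $J$ satisfies
$$J=O\big(\iota^2(d_\star+\iota)(\mathcal V+p\varepsilon)/\varepsilon^2\big).\tag{10}$$
If line 3(b) caused the rejection, this follows from (8). Otherwise, all $4HD$ iterations were completed. Call an iteration *regular* if its policy came from a witness and $\max_h\ell_{i,h}\le1$. By Lemma 3, at least $2HD$ iterations are regular.

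We first bound the effect of one member. If $v_h\sim\mathcal N(0,\Xi)$, then with high probability, simultaneously for all $\pi$,
$$\mathbb E^\pi|\langle\phi_h,v_h\rangle|\le O(\sqrt{d_\star+\iota})\,\mathbb E^\pi\|\phi_h\|_\Xi+4e^{-\iota}\|v_h\|.\tag{11}$$
When $d_\star=d$, this is Cauchy–Schwarz. Otherwise, let $t^2=2\log C_{\rm cov}+4\iota$, and consider the pairs $(x,a)$ with $|\langle\phi_h,v_h\rangle|>t\|\phi_h\|_\Xi$. Their expected mass under a covering measure with constant $2C_{\rm cov}$ is at most $2e^{-t^2/2}$. By Markov's inequality, with probability $1-e^{-\iota}$, every policy gives them mass at most $4e^{-\iota}$. This proves (11).

Let $M_{i,h}$ and $C_{i,h}$ be the matrices before update $i$, and let $\Xi_{i,h}=M_{i,h}^{-1}C_{i,h}M_{i,h}^{-1}$. In a regular iteration, $\rho_i$ gives weight at least $1/3$ to each of the witness and $\pi_0$. By Lemma 9, some member therefore has $\sum_h\mathbb E^{\rho_i}|\langle\phi_h,v_h\rangle|\ge\varepsilon/30$. Now apply (11), and then apply (1) to $\|\phi_h\|_{\Xi_{i,h}}/\sqrt J\lesssim L$. The additive errors are negligible relative to $\varepsilon$, so
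$$\varepsilon\le O\Big(\iota\sqrt{(d_\star+\iota)/J}\Big)\sum_h\hat{\mathbb E}^{\rho_i}\|\phi_h\|_{\Xi_{i,h}}.\tag{12}$$

Fix $h$ and omit it from the notation. In a regular iteration, $X_i=M_{i+1}-M_i\preceq M_i$. This implies $M_i^{-1}X_iM_i^{-1}\preceq2(M_i^{-1}-M_{i+1}^{-1})$. By Cauchy–Schwarz,
$$\big(\hat{\mathbb E}^{\rho_i}\|\phi\|_{\Xi_i}\big)^2\le\ell_i\,\mathrm{tr}(\Xi_iX_i)\le2\ell_i\,\mathrm{tr}\big(C_i(M_i^{-1}-M_{i+1}^{-1})\big).$$
These traces are nonnegative in every iteration, and summation by parts gives
$$\sum_i\mathrm{tr}\big(C_i(M_i^{-1}-M_{i+1}^{-1})\big)\le\sum_i\mathrm{tr}\big((C_{i+1}-C_i)M_{i+1}^{-1}\big)\le\sum_i\hat{\mathbb E}^{\rho_i}y_h^2.$$
The $\ell_{i,h}$ of the regular iterations sum to at most $HD$. Summing (12) over these iterations and using Cauchy–Schwarz again, we get
$$2HD\,\varepsilon\le O\Big(\iota\sqrt{(d_\star+\iota)\,HD\,S/J}\Big).$$
Together with (8), this proves (10).

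### 5.4 Summing over the Phases

By (10), $J$ is doubled at most $\iota$ times. Thus a phase lasts at most $\Gamma/\varepsilon^2+\mathrm{poly}/\varepsilon$ episodes, where
$$\Gamma=O\big(\iota^3d(d_\star+\iota)H\mathcal V\big).$$
If $T_\varepsilon$ of these episodes are played, their regret is at most
$$O(\varepsilon)\min\{T_\varepsilon,\Gamma/\varepsilon^2\}+\mathrm{poly}\le O\big(\sqrt{\Gamma T_\varepsilon}\big)+\mathrm{poly}.$$
There are at most $\iota$ phases, and the episodes after the last phase contribute $O(1)$. By Cauchy–Schwarz, $\mathrm{regret}_T\le O(\sqrt{\iota\Gamma T})+\mathrm{poly}$.

All computations are oracle calls, matrix operations, or projections onto a ball, and there are polynomially many of them. ∎

## 6 Discussion

The result is theoretical. The additive polynomial has high degree, and we do not expect Algorithm 1 to be practical as stated. The analysis assumes exact completeness and a fixed initial distribution. With few actions, our general bound exceeds our bound for linear MDPs by $\sqrt H$, and we have not proved that this factor is necessary.

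Our ensembles use random multipliers and feature-dependent weights. Whether splitting the data into batches suffices by itself, as it does in bandits and tabular MDPs, remains open.

## A The Planner

This appendix proves Proposition 6. We write $R$ for the input reward; Weigh continues to use the reward from (I). Let $\Lambda$ be a sufficiently large polynomial in $d,H,B,\iota$, chosen before $L$. In this appendix, factors hidden by $\lesssim$ do not depend on $\Lambda$. Set
$$\tau=\varepsilon/\Lambda^2,\qquad\sigma=\varepsilon/\Lambda^4,\qquad\eta=1/\Lambda^2,\qquad\alpha=\varepsilon/(\Lambda^8U).$$

### A.1 The Routine

Solve maintains matrices $\Sigma_h$, initially $\alpha^2I$. It also maintains a list $\mathcal P$ of weighted policies called *probes*, initially containing $\pi_0$ with weight $1$.

To *measure* a policy $\rho$, it computes $w=\mathrm{Weigh}(\rho)$ and plays $n$ $w$-weighted episodes. If (2) has $\ell>1$ for some $\Sigma_h$, it updates that matrix, adds $(\rho,w)$ to $\mathcal P$, and starts a new attempt. By Lemma 3, there are at most $HD+1$ attempts.

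In an attempt, let $\Gamma_h=\Sigma_h+(\sigma/U)^2I$. Let $\xi_h$ be $\sigma\Sigma_h^{-1/2}$ times a uniform vector in $[-1,1]^d$, drawn afresh for every action.

The attempt trains an ensemble of $\iota+1$ members, each with a linear reward perturbation $f$. Member $0$ has $f=0$. For the others, $f_h$ is $\tau\Gamma_h^{-1/2}$ times a vector of independent random signs. Each member builds a policy $\pi$ by the following steps, for $h=H,\dots,1$.

1. Measure $\rho\circ_h\pi$ for every probe $\rho$.
2. Regress $\sum_{g>h}(R_g+\langle\phi_g,f_g\rangle)$ on $\phi_h$. Use $n$ weighted episodes, each from a uniformly chosen policy of step 1. Let $\hat\theta_h$ be the result plus $\theta_h^R+f_h$.
3. Set $\pi_h(x)=\mathrm{greedy}_h(x,\hat\theta_h+\xi_h)$.
4. Let $v^1,\dots,v^{2d}$ be the vectors $\hat\theta_h\pm(\varepsilon/\Lambda)\Sigma_h^{-1/2}e_k$. For each probe $\rho$ and each $j$, measure the policy $\rho^j$ that follows $\rho$ before step $h$, is greedy for $v^j$ at step $h$, and then follows $\pi$.

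The member finishes by measuring $\pi$. When an attempt completes, Solve returns the policy $\hat\pi$ of member $0$. It also returns the policy $\nu$ that plays a weighted episode of a uniformly chosen probe.

The claims about running time, episodes, and gaps follow from Lemma 5. It remains to analyze the completed attempt.

### A.2 Basic Estimates

Let $\|v\|_{\mathcal P,h}=\max_{\rho\in\mathcal P}\mathbb E^\rho|\langle\phi_h,v\rangle|/m(\rho)$. Lemmas 3 and 5 give
$$\|v\|_{\Sigma_h}\lesssim\|v\|_{\mathcal P,h}+\alpha\|v\|,\qquad\|v\|_{\Gamma_h}\lesssim\|v\|_{\mathcal P,h}+\sigma\|v\|/U.\tag{13}$$
Every policy measured in the completed attempt satisfies
$$\mathbb E^\rho\|\phi_h\|_{\Sigma_h^{-1}}\le2m(\rho).\tag{14}$$
This includes every probe, by step 1 with $h=H$.

We carry out the analysis for two rewards $R^+=R+f^+$. In the first, $f^+=0$. In the second, $f^+$ maximizes the optimal value of $R+f^+$ subject to $\max_h\|f_h^+\|_{\Gamma_h}\le\tau/\Lambda$. Both are determined before the signs are drawn.

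By Assumption 1, the optimal $Q$-function for $R^+$ has the form $\beta_h+\langle\phi_h,\theta_h^+\rangle$. Let $V_h^+$ be the optimal value function. Let $\pi'$ be the smooth policy $\mathrm{greedy}_h(x,\theta_h^+ +\xi_h)$, which is also independent of the signs.

For a given member, let $V_h$ and $\beta_h+\langle\phi_h,\theta_h\rangle$ be the value and $Q$-function of $\pi$ for the reward $R+f$. Since $\Gamma_h\succeq(\sigma/U)^2I$, we have $\|\theta_h\|\lesssim\Lambda^2U$ and $\|\theta_h^+\|\lesssim U^+$. Here $U^+=U$ in the first case and $U^+=\Lambda U$ in the second.

By (14), a measured policy satisfies
$$\mathbb E^\rho\sum_h\big(|\langle\phi_h,f_h\rangle|+|\langle\phi_h,f_h^+\rangle|\big)\lesssim\tau m(\rho).\tag{15}$$
Its consistency then gives $\varepsilon m(\rho)/3-2\varepsilon\le-V_{R^+}(\rho)\le3\varepsilon m(\rho)$.

Suppose that a measured policy $\rho'$ agrees with a probe $\rho$ for some initial steps, and has expected regret $\varrho$ for $R^+$ over the remaining steps. Then $V_{R^+}(\rho')\ge V_{R^+}(\rho)-\varrho$, and so
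$$m(\rho')\lesssim m(\rho)+\varrho/\varepsilon.\tag{16}$$

For a probe $\rho$ and $0\le h\le H$, let $\mu'_g=\mu_g^{\rho\circ_h\pi'}$, and define
$$N^2=\sum_{g>h}\|\mu_g'\|^2_{\Gamma_g^{-1}},\qquad Z=\sum_{g>h}\langle\mu_g',f_g\rangle.$$
For a perturbed member, $Z$ is a sum of random signs with variance $\tau^2N^2$. By symmetry and the Paley–Zygmund inequality, $\Pr(Z\ge\tau N/2)\ge3/32$. So with high probability, each pair $(\rho,h)$ has an *optimistic* member, meaning one with $Z\ge\tau N/2$. Every member has $|Z|\lesssim\tau N$.

### A.3 The Cost of the Action Noise

Fix a step and a state, and omit both from the notation. Let $\phi(v)$ be the greedy feature for $v$. Let $F(v)=\mathbb E\,s(v+\xi)$ and $\bar\phi(v)=\mathbb E\,\phi(v+\xi)$, so that $\bar\phi(v)$ is a subgradient of the convex function $F$. Define
$$\Delta=s(\theta^+)-F(\theta^+)+F(\eta\theta)+(1-\eta)\langle\bar\phi(\theta),\theta\rangle-\langle\bar\phi(\hat\theta),\theta\rangle.$$
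As a function of the state, $\Delta$ is Bellman-linear. Let $\chi=\max_j\|\phi(v^j)\|_{\Sigma^{-1}}$.

**Lemma 11.** *We have $V-V^+\ge\langle\bar\phi(\theta^+),\theta-\theta^+\rangle-\Delta$. If $\|\hat\theta-\theta\|_\Sigma\lesssim\eta\sigma$ and $\|\theta-\theta^+\|_\Sigma\lesssim\tau$, then also*
$$|\Delta|\lesssim U^+,\qquad|\Delta|\lesssim\sigma\chi,\qquad s(\theta^+)-\langle\phi(v^j),\theta\rangle\lesssim\chi\varepsilon/\Lambda.$$

*Proof.* We have $V-V^+=\langle\bar\phi(\hat\theta),\theta\rangle-s(\theta^+)$. The first claim is then a rearrangement of
$$F(\eta\theta)+(1-\eta)\langle\bar\phi(\theta),\theta\rangle\ge F(\theta)\ge F(\theta^+)+\langle\bar\phi(\theta^+),\theta-\theta^+\rangle.$$

The function $F$ is $1$-Lipschitz. The laws of $\hat\theta+\xi$ and $\theta+\xi$ have total variation distance at most $\sqrt d\|\hat\theta-\theta\|_\Sigma/\sigma\lesssim\eta$. Hence $|\Delta|\lesssim\|\theta^+\|+\eta\|\theta\|\lesssim U^+$.

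Next, let $\gamma=\varepsilon/\Lambda$, and consider any $v$ with $\|v-\hat\theta\|_\Sigma\le\gamma/(2\sqrt d)$. Some $j$ has $\langle\phi(v),v^j-\hat\theta\rangle\ge\gamma\|\phi(v)\|_{\Sigma^{-1}}/\sqrt d$. By monotonicity of subgradients,
$$\frac{\gamma\|\phi(v)\|_{\Sigma^{-1}}}{2\sqrt d}\le\langle\phi(v),v^j-v\rangle\le\langle\phi(v^j),v^j-v\rangle\le\frac{3\gamma\chi}2.$$
So on this ball, $\|\phi(v)\|_{\Sigma^{-1}}\le3\sqrt d\chi$, and $s$ is $3\sqrt d\chi$-Lipschitz in the $\Sigma$-norm.

The ball contains $\theta$, $\theta^+$, $\theta^++\xi$, $\theta+\xi$, $\hat\theta+\xi$, and $\theta+\xi/\eta$, because all of them are within $\lesssim\tau=\gamma/\Lambda$ of $\hat\theta$. Therefore the following hold up to errors $\lesssim\sigma\chi$:

- $F(\theta^+)$ equals $s(\theta^+)$.
- $F(\eta\theta)=\eta\,\mathbb E\,s(\theta+\xi/\eta)$ equals $\eta s(\theta)$.
- Both inner products in $\Delta$ equal $s(\theta)$, since $\langle\phi(v),\theta\rangle=s(v)+\langle\phi(v),\theta-v\rangle$.

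The main terms cancel, giving $|\Delta|\lesssim\sigma\chi$. Finally,
$$s(\theta^+)-\langle\phi(v^j),\theta\rangle\le\langle\phi(\theta^+),\theta^+-v^j\rangle+\langle\phi(v^j),v^j-\theta\rangle\lesssim\gamma\chi.\qquad∎$$

### A.4 Backward Induction

We prove that for every step $g$, member, and probe $\rho$,
$$\|\Delta_g\|_\infty\lesssim U^+,\qquad\mathbb E^\rho|\Delta_g(x_g)|\lesssim\sigma m(\rho).\tag{17}$$
Fix $0\le h\le H$, and assume (17) for all $g>h$.

**The continuations are nearly optimal.** For $h<g<H$, (13) and (17) show that the coefficient of $P_g\Delta_{g+1}$ has $\Gamma_g$-norm $\lesssim\sigma U^+/U\le\tau/\Lambda$. For large $\Lambda$, this norm and $\|f_g^+\|_{\Gamma_g}$ are both at most $\tau/(8\sqrt H)$. Likewise, $\mathbb E^\rho|\Delta_{h+1}|\le\tau m(\rho)$.

Unrolling the first claim of Lemma 11 along $\rho\circ_h\pi'$ gives
$$\begin{aligned}X:=\mathbb E^\rho[(V_{h+1}-V^+_{h+1})(x_{h+1})]&\ge\sum_{g>h}\Big(\langle\mu_g',f_g-f_g^+\rangle-\mathbb E^{\rho\circ_h\pi'}\Delta_g(x_g)\Big)\\&\ge Z-\tau N/4-\tau m(\rho).\end{aligned}\tag{18}$$
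The induction hypothesis enters the proof of (17) only through this last bound, whose constants are explicit. Hence the hidden polynomials do not grow with the induction.

Let $\varrho\ge0$ be the regret of $\rho\circ_h\pi$ for $R^+$ after step $h$. Then $X=Y-\varrho$, where $Y$ is the value of $f-f^+$ over those steps. By (15) and (16), $|Y|\lesssim\tau m(\rho)+\varrho/\Lambda^2$. So $X+\varrho/2\lesssim\tau m(\rho)$.

Combining this with (18) for the optimistic member gives $N\lesssim m(\rho)$. The quantity $N$ is common to all members, so (18) then yields, for every member,
$$\varrho\lesssim\tau m(\rho),\qquad m(\rho\circ_h\pi)\lesssim m(\rho).\tag{19}$$

**The regression is accurate.** Now let $h\ge1$. By (4) and (15), the weighted targets in step 2 are bounded by poly and have second moment at most $\mathrm{poly}\cdot\varepsilon$. Lemma 4 and (19) give $\|\hat\theta_h-\theta_h\|_{\mathcal P,h}\le\kappa\varepsilon$. By (13),
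$$\|\hat\theta_h-\theta_h\|_{\Sigma_h}\lesssim\kappa\varepsilon+\alpha\Lambda^2U\lesssim\eta\sigma.$$

Regret is nonnegative at every state. So (15) and (19) give $\mathbb E^\rho|V_{h+1}-V^+_{h+1}|\lesssim\tau m(\rho)$. Since
$$\langle\phi_h,\theta_h-\theta_h^+\rangle=\langle\phi_h,f_h-f_h^+\rangle+P_h(V_{h+1}-V_{h+1}^+),$$
the bound (13) gives $\|\theta_h-\theta_h^+\|_{\Sigma_h}\lesssim\tau$. Thus all of Lemma 11 applies at step $h$.

**Nearly greedy actions are covered.** Let $\bar m=\max_jm(\rho^j)$. By (14), $\mathbb E^\rho\chi(x_h)\lesssim\bar m$.

The regret of $\rho^j$ for $R^+$, from step $h$ on, equals $\mathbb E^\rho[s(\theta_h^+)-\langle\phi(v^j),\theta_h\rangle]$ plus its value for $f-f^+$ over those steps. By Lemma 11 and (15), this regret is $\lesssim\bar m\varepsilon/\Lambda$. Then (16) gives $\bar m\lesssim m(\rho)+\bar m/\Lambda$, so $\bar m\lesssim m(\rho)$. Lemma 11 now gives (17) at step $h$, which completes the induction.

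### A.5 Proof of Proposition 6

For member $0$ and $f^+=0$, we have $\varrho=-X$. Moreover, the coefficients of $P_g\Delta_{g+1}$ then have $\Gamma_g$-norm $\lesssim\sigma$. The first line of (18) therefore sharpens (19) to
$$\varrho\lesssim\sigma\big(m(\rho)+N\big)\lesssim\sigma m(\rho).\tag{20}$$
Taking $h=0$ and the initial probe, for which $m(\rho)\le2$, proves part (a).

For part (b), take the maximizing $f^+$. By (19) with $h=0$, the optimal value for $R^+$ is at most $V_{R^+}(\hat\pi)+\varepsilon\le3\varepsilon$. By maximality, the same bound holds for every feasible perturbation. So for all $\pi$ and $h$,
$$\frac\tau\Lambda\|\mu_h^\pi\|_{\Gamma_h^{-1}}\le3\varepsilon-V_R(\pi)\le5\varepsilon m(\pi).$$
That is, $\|\mu_h^\pi\|_{\Gamma_h^{-1}}\le5\Lambda^3m(\pi)$. Since $\|v\|_{\mathcal P,h}\lesssim\mathbb E^\nu|\langle\phi_h,v\rangle|$, the bound (13) gives (6) with $K=\Lambda^4$.

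It remains to prove (5). For $h\ge1$, the regret of $\hat\pi$ for $R$ after step $h$, given $(x_h,a_h)$, is a nonnegative linear function $\langle\phi_h,v\rangle$ with $\|v\|\lesssim U$. By (13) and (20), $\|v\|_{\Gamma_h}\lesssim\sigma$. Its mean under any $\pi$ is therefore $\lesssim\Lambda^3\sigma m(\pi)=\varepsilon m(\pi)/\Lambda$. Hence
$$V_R(\pi\circ_h\hat\pi)\ge V_R(\pi)-\varepsilon m(\pi)/100.$$
For $h=0$, the same inequality follows from part (a). Applying (4) to both policies gives (5). ∎
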